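# One Classifier Suffices: An Elementary Proof of Practical Fairness Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Jovanović, Balunović, Dimitrov and Vechev (2023) showed that encoders with finitely many outputs admit *practical certificates*: finite-sample, high-confidence upper bounds on the unfairness of every downstream classifier. Their method, FARE, combines three lemmas on three data splits by a union bound. We prove the same guarantee, under the same assumptions, in a few lines that use no concentration inequality and no union bound. The most unfair classifier is determined before the certification data are drawn, so only two binomial counts have to be controlled. The resulting certificate has a closed-form relaxation, and a small refinement has an asymptotically smaller margin than FARE's. We also recover FARE's own formula with a smaller error probability.

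## 1 Introduction

In fair representation learning (FRL), a data producer releases encoded data and cannot control the models that others train on it. A useful guarantee must therefore cover all classifiers, although the producer sees only a finite sample.

**Practical certificates.** The main result of Jovanović et al. (2023, Section 5) is that such a guarantee is available for every *restricted encoder*, i.e., one that maps its inputs to $k$ cells. Their proof passes to the balanced accuracy of an optimal adversary and rewrites it by Bayes' rule. It then bounds the group base rates, the group proportions in each cell, and a weighted sum over cells. Each stage has its own data split and its own share of the error probability.

**This work.** None of these quantities has to be estimated. Some set of cells $A^\star$ is the most unfair one in the population. It is unknown, but it does not depend on the held-out sample, so its observed unfairness is a difference of two binomial proportions. The largest observed unfairness over all sets is at least as large, and is easy to compute. A confidence limit designed for *one* classifier, evaluated at this maximum, therefore covers *all* classifiers.

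**Main contributions.**

- An elementary proof that restricted encoders admit practical certificates (Theorem 5.1).
- A short derivation of FARE's exact formula, with a smaller error probability (Theorem 5.3).
- A tightness analysis, which is not needed for either theorem (Section 6).

## 2 Related Work

We discuss earlier certificates and the classical ideas that we use.

**Certificates for FRL.** The link between demographic parity and the optimal adversary goes back to Feldman et al. (2015), McNamara et al. (2017) and Madras et al. (2018). Restricted encoders and practical certificates are due to Jovanović et al. (2023). Luo et al. (2023; 2025) treat more general encoders through mutual information bounds or a trained adversary.

**Bounds on total variation.** The shortest earlier argument we know is that of Hore and Barber (2026, Theorem 3.1). It is stated for a smoothed total variation distance, but carries over to finite alphabets. They show that the empirical distance is biased upwards, and then apply McDiarmid's inequality to it. In our setting this gives the closed form in Corollary 5.2, which we do not claim as new. Our proof needs neither step, and our certificate is never larger than that closed form.

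| Proof | Quantities controlled | Tools |
|---|---|---|
| FARE | base rates, $k$ proportions, one mean | Clopper–Pearson, Hoeffding, union bound |
| Hore and Barber | a nonlinear function of the sample | bias inequality, McDiarmid |
| Theorem 5.1 | one difference of proportions | monotonicity of a distribution function |

**Classical ingredients.** Comparing a sample optimum with the sample value at the population optimizer is standard in stochastic programming (Mak et al., 1999; Guigues et al., 2017). It is related to intersection–union testing (Berger, 1982), and one-sided bounds of this kind are used in leakage auditing (Diaz et al., 2019; Welfert et al., 2025). Exact confidence limits for two binomials are due to Buehler (1957) and Santner and Snell (1980). The refinement in Section 6 uses the device of Berger and Boos (1994). Our contribution is to show that these ideas replace FARE's three-stage argument.

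## 3 Background

We fix the notation and recall one standard identity.

**Restricted encoders.** Let $(x,s)$ have an arbitrary distribution, where $s\in\{0,1\}$ is the sensitive attribute and both groups have positive probability. A restricted encoder $f$ maps $x$ to a cell $z\in\{1,\dots,k\}$. For a set of cells $A$, write
$$p_s(A)=P(z\in A\mid s),\qquad d(A)=p_1(A)-p_0(A).$$

**Fairness metric.** A possibly randomized classifier is a map $g:\{1,\dots,k\}\to[0,1]$. Its demographic parity distance is $\Delta(g)=\left|\sum_i g(i)\,d(i)\right|$. Put
$$A^\star=\{i: d(i)>0\},\qquad \tau=d(A^\star).$$
Since $\sum_i d(i)=0$, the positive terms $d(i)$ sum to $\tau$ and the negative terms sum to $-\tau$. Hence $\Delta(g)\le\tau$, with equality for the indicator of $A^\star$:
$$\sup_g\Delta(g)=\tau. \tag{1}$$

## 4 The Certification Guarantee

We now state what has to be proved.

**Setting.** As in FARE, i.i.d. data are split into $D_{train}$, $D_{val}$ and $D_{test}$. The encoder may depend on $D_{train}$ in any way, and is independent of the other two splits.

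**Requirements.** Given $\epsilon\in(0,1)$, a certificate is a statistic $T$ such that
$$P\Big(\sup_g\Delta(g)\le T\Big)\ge1-\epsilon. \tag{2}$$
Jovanović et al. require this high-probability bound (R1) at finite sample sizes (R2), for all distributions (R3) and all classifiers (R4). They also ask that it be computable and non-vacuous on real data (R5), which they check experimentally.

Their result can be read as the existence of such a certificate for every restricted encoder, or as (2) for their particular statistic $T^\star$. We prove both.

## 5 Deriving Practical Certificates from One Classifier

Pool $D_{val}$ and $D_{test}$ into one held-out sample with $n_s$ points in group $s$. If a group is absent we output the trivial certificate $1$, so assume $n_0,n_1\ge1$. Let $\hat p_s$ be the empirical cell distribution of group $s$, let $\hat d=\hat p_1-\hat p_0$, and let
$$\hat\tau=\max_A\hat d(A)=\frac12\sum_{i=1}^k|\hat p_1(i)-\hat p_0(i)|.$$

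For $\theta\in[0,1]^2$, let $F_\theta$ be the distribution function of $X_1/n_1-X_0/n_0$, where the $X_s\sim\mathrm{Bin}(n_s,\theta_s)$ are independent. Our certificate is
$$T_\epsilon=\sup\{\theta_1-\theta_0:\ F_\theta(\hat\tau)>\epsilon\}. \tag{3}$$
The set is nonempty, since $\theta=(0,0)$ qualifies.

**Theorem 5.1 (Practical certificate).** *For every distribution, restricted encoder and sample size, with probability at least $1-\epsilon$, all classifiers $g$ satisfy $\Delta(g)\le T_\epsilon$.*

*Proof.* Condition on $f$ and on the group labels of the held-out points, and put $\theta=(p_0(A^\star),p_1(A^\star))$. Each point of group $s$ lands in $A^\star$ independently with probability $\theta_s$. Thus $W=\hat d(A^\star)$ has distribution function $F_\theta$.

By (1), the certificate fails only if $T_\epsilon<\tau=\theta_1-\theta_0$. In that case $F_\theta(\hat\tau)\le\epsilon$ by (3), and so $F_\theta(W)\le\epsilon$ because $W\le\hat\tau$.

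Among the finitely many values of $W$, let $t$ be the largest with $F_\theta(t)\le\epsilon$. If there is none, failure is impossible. Otherwise failure implies $W\le t$, which has probability $F_\theta(t)\le\epsilon$. ∎

This completes the proof of the guarantee.

**Computing the certificate.** $F_\theta(t)$ is nonincreasing in $\theta_1$ and nondecreasing in $\theta_0$. Rounding $\theta_1$ down and $\theta_0$ up therefore preserves the constraint in (3). So the maximum over a grid of mesh $\eta$, plus $2\eta$, is a sound upper bound on $T_\epsilon$. There is also a closed form. Write
$$r_\epsilon=\sqrt{\frac{\log(1/\epsilon)}2\Big(\frac1{n_0}+\frac1{n_1}\Big)}.$$

**Corollary 5.2 (Closed form).** *On every sample, $T_\epsilon\le\hat\tau+r_\epsilon$. In particular, $\hat\tau+r_\epsilon$ is a certificate.*

*Proof.* The variable $X_1/n_1-X_0/n_0$ has mean $\theta_1-\theta_0$. It is a sum of independent terms whose squared ranges add up to $1/n_0+1/n_1$. If $\theta_1-\theta_0\ge\hat\tau+r_\epsilon$, then Hoeffding's inequality (Appendix A) gives $F_\theta(\hat\tau)\le\epsilon$. ∎

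**Practicality of the certificate.** Theorem 5.1 gives R1–R4. The closed form is computed in one pass over the data. Section 6 bounds its size, including at the sample sizes of FARE's benchmarks.

**Recovering FARE's formula.** Let $U_\delta(m,N)$ be the upper Clopper–Pearson limit with error probability $\delta$ (Appendix A), and let $\epsilon=\epsilon_b+\epsilon_c+\epsilon_s$ with positive summands. Let $M_s$ count the training points of group $s$, and let $m_{is}$ count the validation points of group $s$ in cell $i$. FARE computes
$$L_s=1-U_{\epsilon_b/2}(M_{1-s},n_{train}),\qquad w_i=\max_s\frac{U_{\epsilon_c/(2k)}(m_{is},\,m_{i0}+m_{i1})}{L_s},$$
$$T^\star=\frac1{n_{test}}\sum_{j\in D_{test}}w_{z^{(j)}}+\Big(\max_iw_i-\min_iw_i\Big)\sqrt{\frac{\log(1/\epsilon_s)}{2n_{test}}}-1.$$
In the original notation, $\bar\alpha_s=1/(2L_s)$ and $t_i=w_i/2$. We set $T^\star=\infty$ if some $L_s$ vanishes.

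The three stages are part of this definition, so the next proof follows the original in visiting each of them. Fixing $A^\star$ removes half of the cell bounds.

**Theorem 5.3 (FARE's certificate).** *We have $P(\sup_g\Delta(g)>T^\star)\le\epsilon-\epsilon_c/2$.*

*Proof.* Write $p(i)=P(z=i)$, $q(s)=P(s)$ and $q_i(s)=P(s\mid z=i)$, and let $h_i=\mathbb 1\{i\in A^\star\}$. Summing over cells of positive mass,
$$1+\tau=\sum_ip_{h_i}(i)=\sum_ip(i)\,\frac{q_i(h_i)}{q(h_i)}. \tag{4}$$
The two bounds $L_s\le q(s)$ do not involve $f$, and each fails with probability at most $\epsilon_b/2$. Given $f$ and the validation cell sizes, $m_{ih_i}$ is binomial, so its upper limit is below $q_i(h_i)$ with probability at most $\epsilon_c/(2k)$. Outside these events, (4) is at most $\sum_ip(i)w_i$. Given $D_{train}$ and $D_{val}$, Hoeffding's inequality shows that this sum exceeds $1+T^\star$ with probability at most $\epsilon_s$. The total error is at most $\epsilon_b+\epsilon_c/2+\epsilon_s$. ∎

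FARE's experiments use $\epsilon=0.05$, $\epsilon_c=0.04$ and $\epsilon_b=\epsilon_s=0.005$, so its 95% certificates hold with confidence 97%. Alternatively, $\min(T^\star,T_{\epsilon_c/2})$ satisfies (2) and is at most $T^\star$ on every dataset.

## 6 Tightness Evaluation

We check that the simpler proof gives useful bounds.

**Proposition 6.1 (Bounding the excess).** *For $\delta\in(0,1)$, given $f,n_0,n_1$, with probability at least $1-\delta$,*
$$T_\epsilon\le\hat\tau+r_\epsilon\le\tau+r_\epsilon+r_{\delta/2^k}.$$

*Proof.* Each of the $2^k$ sets $A$ has $d(A)\le\tau$. By Hoeffding's inequality, $\hat d(A)>\tau+r_{\delta/2^k}$ has probability at most $\delta/2^k$. Sum over $A$ and apply Corollary 5.2. ∎

**Benchmark sizes.** The table evaluates these terms, rounded up, for $\epsilon=\delta=0.05$ and $k=200$, the largest tree size explored in FARE. It uses only the test splits, with the sizes and group shares reported by Jovanović et al.

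| Dataset | $n_{test}$ | Majority share | $r_\epsilon$ | $r_\epsilon+r_{\delta/2^k}$ |
|---|---|---|---|---|
| ACSIncome-CA | 18,395 | 0.54 | 0.019 | 0.15 |
| ACSIncome-US | 158,786 | 0.52 | 0.007 | 0.05 |
| Health | 43,683 | 0.65 | 0.013 | 0.10 |

At these sizes, any encoder with at most 200 cells and $\tau<0.85$ receives a non-vacuous certificate with probability at least 0.95.

**Comparison with FARE.** The supremum in (3) ranges over all $\theta_0$, which can be wasteful for very unbalanced groups. Following Berger and Boos (1994), we can restrict it:
$$T'_\epsilon=\sup\Big\{\theta_1-\theta_0:\ \text{for some }A,\ \ |\hat p_0(A)-\theta_0|\le n_0^{-1/4}\ \text{ and }\ F_\theta(\hat d(A))>\epsilon-\tfrac1{4\sqrt{n_0}}\Big\}.$$
This is again a certificate. Take $A=A^\star$ and its true $\theta$. The first condition fails with probability at most $1/(4\sqrt{n_0})$ by Chebyshev's inequality. The second fails with probability at most $\epsilon-1/(4\sqrt{n_0})$ by the proof of Theorem 5.1. If that number is not positive, we define $T'_\epsilon=T_\epsilon$ instead.

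Both $T'_\epsilon$ and $T^\star$ add a safety margin to an empirical estimate of $\tau$. To compare the margins, we give both procedures the same observed frequencies. Let $\kappa_\delta$ denote the standard normal $(1-\delta)$-quantile.

**Proposition 6.2 (Comparing margins).** *Fix $\epsilon=\epsilon_b+\epsilon_c+\epsilon_s<1/2$ and a joint distribution of $(z,s)$ with positive rational entries. Let the sizes of the three splits tend to infinity, with the empirical distribution of each equal to this one. Then*
$$\limsup\frac{T'_\epsilon-\tau}{T^\star-\tau}\le\frac{\kappa_\epsilon}{\min\big\{\kappa_{\epsilon_c/(2k)},\sqrt{2\log(1/\epsilon_s)}\big\}}<1.$$

The proof is in Appendix B. For FARE's parameters and any $k\ge2$, the bound is below $0.71$.

## 7 Limitations and Future Work

We ran no experiments: the table evaluates proved bounds at published sample sizes. Proposition 6.2 is asymptotic and compares margins at equal frequencies. On a particular dataset, $T^\star$ can be smaller than $T_\epsilon$ or $T'_\epsilon$, and only the minimum given after Theorem 5.3 is guaranteed never to exceed it. As in FARE, using the held-out data to choose among encoders requires a further correction. An empirical comparison on fair decision trees is a natural next step.

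## 8 Conclusion

Certifying all classifiers on a restricted encoder reduces to a confidence limit for one unknown but fixed classifier. This yields practical certificates without estimating base rates, cell proportions or cell masses. The number of cells matters only for tightness.

## References

- Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24.
- Berger, R. L., Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Buehler, R. J. (1957). Confidence intervals for the product of two binomial parameters. *JASA* 52.
- Clopper, C. J., Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26.
- Diaz, M., Kairouz, P., Liao, J., Sankar, L. (2019). Theoretical guarantees for model auditing with finite adversaries. arXiv:1911.03405.
- Feldman, M., Friedler, S., Moeller, J., Scheidegger, C., Venkatasubramanian, S. (2015). Certifying and removing disparate impact. *KDD*.
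- Guigues, V., Juditsky, A., Nemirovski, A. (2017). Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software* 32. arXiv:1601.07592.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hore, R., Barber, R. F. (2026). Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.
- Jovanović, N., Balunović, M., Dimitrov, D. I., Vechev, M. (2023). FARE: Provably fair representation learning with practical certificates. *ICML*. arXiv:2210.07213.
- Luo, Y., Hoag, A., Thomas, P. S. (2023). Learning fair representations with high-confidence guarantees. arXiv:2310.15358.
- Luo, Y., et al. (2025). Fair representation learning with controllable high confidence guarantees via adversarial inference. arXiv:2510.21017.
- Madras, D., Creager, E., Pitassi, T., Zemel, R. (2018). Learning adversarially fair and transferable representations. *ICML*.
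- Mak, W.-K., Morton, D. P., Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24.
- McNamara, D., Ong, C. S., Williamson, R. C. (2017). Provably fair representations. arXiv:1710.04394.
- Santner, T. J., Snell, M. K. (1980). Small-sample confidence intervals for $p_1-p_2$ and $p_1/p_2$ in $2\times2$ contingency tables. *JASA* 75.
- Welfert, M., Stromberg, N., Diaz, M., Sankar, L. (2025). Lower bounds on the MMSE of adversarially inferring sensitive features. arXiv:2505.09004.

## A Mathematical Details

Theorem 5.1 uses neither of the following results.

*Hoeffding's inequality (Hoeffding, 1963).* Let $S$ be a sum of independent variables lying in intervals of lengths $\ell_j$. For $t>0$, each of $P(S-\mathbb ES\ge t)$ and $P(S-\mathbb ES\le-t)$ is at most $\exp(-2t^2/\sum_j\ell_j^2)$.

*Clopper–Pearson limits (Clopper and Pearson, 1934).* For $m<N$, let $U_\delta(m,N)$ be the solution $u$ of $P(\mathrm{Bin}(N,u)\le m)=\delta$. Equivalently, it is the $(1-\delta)$-quantile of $\mathrm{Beta}(m+1,N-m)$. Let $U_\delta(N,N)=1$, including when $N=0$. If $M\sim\mathrm{Bin}(N,u)$, then $P(U_\delta(M,N)<u)\le\delta$.

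For fixed $x\in(0,1)$ and $N\to\infty$ with $Nx$ an integer, the central limit theorem gives
$$U_\delta(Nx,N)=x+(\kappa_\delta+o(1))\sqrt{x(1-x)/N}. \tag{5}$$

## B Proof of Proposition 6.2

Let $n=n_{val}+n_{test}$, so that $n_s=nq(s)$ and $\hat p_s=p_s$. Define
$$\sigma(A)^2=\sum_s\frac{p_s(A)(1-p_s(A))}{q(s)},\qquad\sigma=\max\{\sigma(A):d(A)=\tau\}.$$

**Our margin.** We claim that $\limsup\sqrt n\,(T'_\epsilon-\tau)\le\kappa_\epsilon\sigma$. Otherwise there is $c>\kappa_\epsilon\sigma$ and, along a subsequence, feasible pairs $(\theta,A)$ with $A$ fixed and $\theta_1-\theta_0\ge\tau+c/\sqrt n$.

The distribution $F_\theta$ has variance $O(1/n)$, and $F_\theta(d(A))\ge\epsilon-o(1)$. Chebyshev's inequality gives $\theta_1-\theta_0\le d(A)+O(n^{-1/2})$. Hence $d(A)=\tau$ and $\theta_1-\theta_0\to\tau$. With the constraint on $\theta_0$, this gives $\theta\to(p_0(A),p_1(A))$.

By the central limit theorem, or Chebyshev's inequality if $\sigma(A)=0$,
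$$\limsup F_\theta(\tau)\le P\big(\mathcal N(0,\sigma(A)^2)\le-c\big)<\epsilon.$$
This contradicts feasibility.

**FARE's margin.** Choose $A$ attaining $\sigma$, and now let $h_i=\mathbb 1\{i\in A\}$. Put
$$v_i=\frac{q_i(h_i)}{q(h_i)},\qquad c_i=\frac{\sqrt{p(i)q_i(0)q_i(1)}}{q(h_i)}>0,\qquad R=\max_iv_i-\min_iv_i.$$
Since $d(A)=\tau$, we have $v_i=\max_sq_i(s)/q(s)$ and $\sum_ip(i)v_i=1+\tau$. By (5), $w_i\to v_i$, and eventually $L_s\le q(s)$. Applying (5) in each cell and using $n_{val},n_{test}\le n$, we obtain
$$\liminf\sqrt n\,(T^\star-\tau)\ge\kappa_{\epsilon_c/(2k)}\sum_ic_i+\sqrt{2\log(1/\epsilon_s)}\;\frac R2.$$

**Combining the bounds.** Let $Y=\mathbb 1\{s=h_z\}/q(s)$. The law of total variance, applied first given $s$ and then given $z$, yields
$$\sigma^2=\mathbb E\,\mathrm{Var}(Y\mid s)\le\mathrm{Var}(Y)=\sum_ic_i^2+\mathrm{Var}(v_z)\le\Big(\sum_ic_i+\frac R2\Big)^2.$$
This proves the first inequality of the proposition. The second follows from $\epsilon_c/(2k)<\epsilon$ and $\kappa_\epsilon<\kappa_{\epsilon_s}\le\sqrt{2\log(1/\epsilon_s)}$. ∎

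## C Generalizations

**Beyond binary attributes and labels.** For a multiclass classifier, the indicator of each predicted class is a binary classifier, so Theorem 5.1 covers it. With $G$ sensitive groups, report the maximum of $T_\epsilon$ over all pairs of groups. The worst pair is fixed by the population and the encoder, and only its certificate has to hold. The confidence is thus still $1-\epsilon$, without FARE's division of $\epsilon$ by $\binom G2$.

**Other fairness metrics.** As in FARE, equal opportunity is certified by restricting the held-out sample to the label $y=1$. Equalized odds is certified by averaging the two certificates $T_{\epsilon/2}$ computed for $y=0$ and $y=1$.
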